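# Which Regression Functions Can a Depth-Weighted Wavelet Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract** The depth-weighted wavelet estimator is a local average in which each observation is also weighted by its depth in the whole sample. We ask for which regression functions it is consistent. We assume a continuous design density bounded above and away from zero on a convex body, independent errors with an even, positive, log-concave density, and a regular weight function. For halfspace depth, consider bounded continuous regression functions having limits at the extreme points of the body. We prove that the affine ones are the only ones estimated consistently if and only if the body is a simplex. The proof combines a maximum principle with the solution of a nonlinear Dirichlet problem whose data sit on the extreme points. For projection depth, one covariate and an analytic error density, we prove that a non-affine curve is estimated inconsistently for all values of the usual tuning constant outside a discrete set. In particular, the published consistency theorem for this estimator is false.

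**Keywords** Nonparametric regression, Wavelet, Statistical depth, Maximum principle, Simplex

**MR(2000) Subject Classification** 62G08, 62G20, 62G35, 52A20

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=r(X)+\varepsilon,\qquad X\in\Omega\subset\mathbf R^d. \tag{1}$$

The wavelet estimator of Antoniadis, Grégoire and McKeague [1] averages the responses whose covariates are near the point of interest, so one bad response can ruin it. Lin [2] proposed to multiply each term by a function of the depth of $(X_i,Y_i)$ in the full sample, following the depth-weighted means of Zuo, Cui and He [3]. The average is then local while the weights are global. The depth contours are convex, but the graph of $r$ is free to bend. This raises the question of which regression functions survive the weighting.

Theorem 2 of [2] asserts consistency for all sufficiently smooth $r$. However, display (14) in its proof replaces depth in the joint law by depth in the conditional law of $Y$ given $X$. Under symmetric errors, conditional weights cause no bias, as Shulman [4] also shows for conditional density weights; for regression based on conditional depth see Hallin et al. [5]. For joint weights, affine invariance gives consistency when $r$ is affine. We know of no earlier result on which other functions are possible.

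For halfspace depth, the answer turns out to depend on the shape of the convex body $\Omega$. Under the regularity conditions of Section 2, which include symmetric log-concave errors, a consistently estimated function is controlled by its behaviour near the extreme points of $\Omega$. Conversely, the values of any continuous function at the extreme points are the limits of some consistently estimated function. Thus, among functions continuous up to the boundary, only straight lines are recovered on an interval and only planes on a triangle, whereas infinitely many curved surfaces are recovered on a disc.

These statements are modelled on Bauer's maximum principle [6] and his Dirichlet problem on extreme points [7]. A familiar linear analogue is that the Bernstein operator fixes only affine functions (Kelisky and Rivlin [8]). Our operator is nonlinear and is not known to preserve order, so that theory does not apply. The main step is a comparison of the depths above and below a supporting hyperplane, uniform up to the boundary of $\Omega$, where both depths vanish. It uses the shrinking of caps by homotheties, a standard tool for floating bodies (Bárány and Larman [9]; Nagy, Schütt and Werner [10]).

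Section 2 defines the estimator and identifies its limit. Section 3 treats halfspace depth. Section 4 treats projection depth with one covariate, the case chosen in [2]. Section 5 gives examples, and Section 6 contains all proofs.

## 2 The Estimator and Its Limit

The halfspace depth of $z\in\mathbf R^{d+1}$ in a law $F$ (Tukey [11]) is

$$D(z,F)=\inf\{F(H): H \text{ is a closed halfspace containing } z\}.$$

The projection depth (Zuo and Serfling [12]) is $D=1/(1+O)$, where, for $Z\sim F$,

$$O(z,F)=\sup_{\|e\|=1}\frac{|e'z-\mathrm{med}(e'Z)|}{\mathrm{mad}(e'Z)}.$$

Both are affine invariant. For either depth, let $\bar D(F)$ be a median of $D(Z,F)$ and put

$$W_F(z)=\omega\big(D(z,F)/\bar D(F)\big).$$

The weight function used in [2, 3] is

$$\omega_K(s)=\frac{\exp(-K(1-s)_+^2)-e^{-K}}{1-e^{-K}},\qquad K>0. \tag{2}$$

Let $\varphi$ be a bounded, compactly supported scaling function on $\mathbf R^d$ with $\int\varphi=1$ and $\sum_k\varphi(\cdot-k)\equiv1$. Put $E_m(t,x)=2^{md}\sum_{k\in\mathbf Z^d}\varphi(2^mt-k)\varphi(2^mx-k)$. With $F_n$ the empirical law, the depth-weighted wavelet estimator is

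$$\hat r(t)=\frac{\sum_{i=1}^nY_i\,W_{F_n}(X_i,Y_i)E_m(t,X_i)}{\sum_{i=1}^nW_{F_n}(X_i,Y_i)E_m(t,X_i)}. \tag{3}$$

Using the population value of $\bar D$ in (3) changes nothing below.

The following conditions are in force throughout.

(i) $\Omega$ is compact and convex, with nonempty interior $\Omega^\circ$ and set of extreme points $\mathcal E$. The density $f$ of $X$ vanishes off $\Omega$, is continuous on $\Omega^\circ$, and satisfies $0<f_0\le f\le f_1<\infty$ on $\Omega$.

(ii) $\varepsilon$ is independent of $X$. Its density $g$ is even, log-concave and positive on $\mathbf R$. Its distribution function is denoted by $G$.

(iii) $\omega$ is nondecreasing and Lipschitz on $[0,\infty)$, with $\omega(0)=0$. For some $\kappa,s_0>0$ we have $\omega(s')-\omega(s)\ge\kappa(s'-s)$ whenever $0\le s\le s'\le s_0$.

(iv) $r$ is bounded and continuous on $\Omega^\circ$.

Normal, logistic and Laplace errors satisfy (ii), and every $\omega_K$ satisfies (iii). Write $F_r$ for the law of $(X,Y)$, and $W_r$ for $W_{F_r}$.

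**Proposition 1** *For either depth, if $m\to\infty$ and $n2^{-md}\to\infty$, then at every $t\in\Omega^\circ$*

$$\hat r(t)\xrightarrow{P}Tr(t):=r(t)+\frac{\int u\,W_r(t,r(t)+u)g(u)\,du}{\int W_r(t,r(t)+u)g(u)\,du}, \tag{4}$$

*and $Tr$ is continuous on $\Omega^\circ$.*

We call $r$ *reproduced* if $Tr=r$ on $\Omega^\circ$. Equivalently, $\hat r$ is consistent at every interior point. If $r$ is not reproduced, consistency fails on a nonempty open set. Affine invariance gives $T(-r)=-Tr$ and $T(r+\ell)=Tr+\ell$ for affine $\ell$. Hence every affine function is reproduced.

## 3 Halfspace Depth

In this section $D$ is the halfspace depth. The first result gives the sign of the asymptotic bias at any point where the graph has a supporting hyperplane.

**Theorem 1** *Under* (i)–(iv)*, let $\ell$ be affine, with $r\le\ell$ on $\Omega^\circ$ and $r\not\equiv\ell$. If $r(t)=\ell(t)$ at some $t\in\Omega^\circ$, then $Tr(t)<r(t)$.*

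In particular, a concave function that is not affine is underestimated at every interior point. Theorem 1 pushes the extrema of a reproduced function to the boundary of $\Omega$. The next theorem pushes them on to the extreme points.

**Theorem 2** *Under* (i)–(iv)*, if $r$ is reproduced, then for every affine $\ell$*

$$\sup_{\Omega^\circ}(r-\ell)=\max_{v\in\bar{\mathcal E}}\ \limsup_{x\to v}\,(r-\ell)(x),$$

*where $\bar{\mathcal E}$ is the closure of $\mathcal E$. The corresponding identity holds for the infimum.*

The values at the extreme points, on the other hand, can be prescribed.

**Theorem 3** *Under* (i)–(iii)*, for every continuous $\psi:\Omega\to\mathbf R$ there is a reproduced function $r$, bounded and continuous on $\Omega^\circ$, such that $\lim_{x\to v}r(x)=\psi(v)$ for every $v\in\mathcal E$.*

Together these give the main result.

**Theorem 4** *Under* (i)–(iii)*, the following are equivalent:*

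(a) *$\Omega$ is a simplex.*

(b) *Every reproduced function that is bounded and continuous on $\Omega^\circ$ and has a limit at each extreme point is affine.*

**Remark** (a) The criterion does not involve $f$, $g$ or $\omega$, although the functions in Theorem 3 may depend on them. (b) We do not prove uniqueness in Theorem 3. It follows from Theorem 2 when $\mathcal E$ is closed and $\psi$ is affine. (c) The wavelet kernel enters only through Proposition 1, whose proof also covers Nadaraya–Watson weights with a bounded, compactly supported kernel.

## 4 Projection Depth

The proofs for halfspace depth use the monotone dependence of halfspace probabilities on $r$. The median absolute deviation has no such property, and projection depth needs a different argument.

**Theorem 5** *Let $D$ be the projection depth and $d=1$. Assume* (i) *and* (ii)*, and let $g$ be real analytic. Let $r$ be continuous on the interval $\Omega$ and not affine.*

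(a) *In any bounded interval there are only finitely many $K>0$ for which $r$ is reproduced with the weight $\omega_K$.*

(b) *Suppose that $\Omega=[-1,1]$ and $f$ is even. Suppose also that, up to an affine function, $r$ is either even, or odd and differentiable at $0$. Then $r$ is not reproduced with any weight satisfying* (iii)*.*

**Remark** (a) Normal and logistic densities are analytic. (b) We do not know whether the exceptional set in part (a) is always empty. (c) In either part, an interval of inconsistency remains however the resolution $m$ is chosen within Proposition 1.

## 5 Examples

**Example 1** Let $X$ be uniform on $[-1,1]$, let $\varepsilon$ be normal, and let $r(x)=-x^2$. With projection depth and any $\omega_K$, the proof of Theorem 5(b) shows that $\hat r(0)$ converges to a strictly negative number, although $r(0)=0$. By symmetry, $r$ is both the ordinary regression function and the conditional depth-weighted regression function of [2]. This contradicts [2, Theorem 2], whose smoothness conditions we read on the design interval. Theorem 5(b) also covers the cubic curve simulated in [2], provided its uniform errors are replaced by normal ones.

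**Example 2** Take halfspace depth and $d=2$. On a triangle, every reproduced function continuous up to the boundary is affine. On the square $[-1,1]^2$, Theorem 3 gives a reproduced function with the same corner values as $x_1x_2$. It is not affine, and by Theorem 1 its graph has no supporting plane above or below at any interior point.

**Example 3** Take halfspace depth on a disc, where every boundary point is extreme. Each continuous function on the circle extends to a reproduced function continuous on the closed disc, just as it extends to a harmonic one.

## 6 Proofs

By (ii), $g$ is continuous, is nonincreasing on $[0,\infty)$, and has exponentially bounded tails. Put

$$\gamma(u)=ug(u),\qquad \Gamma(u)=\int_u^\infty\gamma(v)\,dv,\qquad \Lambda=f_1/f_0 .$$

The function $\Gamma$ is even, positive and strictly decreasing in $|u|$.

Let $\mathcal F_M$ be the set of laws on $\Omega\times\mathbf R$ with a density between $f_0\,g(|y|+M)$ and $f_1\,g((|y|-M)_+)$. It contains $F_r$ when $|r|\le M$. It is weakly compact, since the upper bound is integrable and both bounds pass to weak limits. For $F\in\mathcal F_M$ define

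$$B_F(x,y)=\int W_F(x,y+u)\gamma(u)\,du .$$

We write $D_r$, $\bar D_r$ and $B_r$ when $F=F_r$. By (4), $Tr(x)-r(x)$ has the sign of $B_r(x,r(x))$. Affine invariance gives

$$B_{r-\ell}(x,y-\ell(x))=B_r(x,y),\qquad B_{-r}(x,-y)=-B_r(x,y). \tag{5}$$

**Lemma 1** *For either depth and $F\in\mathcal F_M$, the function $W_F$ is continuous, quasi-concave, positive on $\Omega^\circ\times\mathbf R$, and tends to zero at infinity. If probability laws $F_k$ converge weakly to $F$, then $W_{F_k}\to W_F$ uniformly.*

*Proof* We first prove these statements for $D$ in place of $W$.

For halfspace depth, continuity, quasi-concavity and decay are standard [10]. Positivity holds because the density is bounded below near each point of $\Omega^\circ\times\mathbf R$. Uniform convergence follows from Ranga Rao's theorem [13]: weak convergence to an absolutely continuous law is uniform over convex Borel sets.

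For projection depth, each $e'Z$ has a continuous law whose support is an interval. Its median and mad are therefore unique, and its mad is positive. If $F_k\to F$ and $e_k\to e$, the projected laws converge, and so do their medians and mads. By compactness of the sphere, both quantities are continuous in $e$ and converge uniformly in $e$. Thus $O(\cdot,F)$ is finite, convex and tends to infinity, and

$$|O(\cdot,F_k)-O(\cdot,F)|\le o(1)\,(1+O(\cdot,F)).$$

This gives uniform convergence of $D$.

In both cases the support of the law of $D(Z,F)$ is an interval, because $D(\cdot,F)$ is continuous and $\Omega\times\mathbf R$ is connected. Hence $\bar D(F)$ is unique, and it is positive. For $Z_k\sim F_k$, the laws of $D(Z_k,F_k)$ converge weakly to that of $D(Z,F)$, so $\bar D(F_k)\to\bar D(F)$. The lemma now follows from (iii). $\square$

*Proof of Proposition 1* We have $\int E_m(t,x)\,dx=1$ and $|E_m(t,x)|\le C2^{md}\,1\{\|x-t\|\le C2^{-m}\}$. For $j=0,1$ consider

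$$\frac1n\sum_{i=1}^n Y_i^j\,W_{F_n}(X_i,Y_i)E_m(t,X_i).$$

By Lemma 1, $\sup|W_{F_n}-W_r|\to0$ almost surely. The average $n^{-1}\sum_i|Y_i^jE_m(t,X_i)|$ has bounded expectation, so replacing $W_{F_n}$ by $W_r$ causes an error $o_P(1)$. After this replacement the variance is $O(2^{md}/n)$, and the mean is $\int E_m(t,x)q_j(x)\,dx$, where

$$q_j(x)=f(x)\int y^jW_r(x,y)g(y-r(x))\,dy .$$

The functions $q_j$ are continuous on $\Omega^\circ$, and $q_0>0$ there. Hence $\hat r(t)\to q_1(t)/q_0(t)=Tr(t)$ in probability. $\square$

Until the proof of Theorem 5, $D$ is the halfspace depth. For $x\in\Omega^\circ$, let $\delta(x)>0$ be the halfspace depth of $x$ in the law of $X$. With $\ell$ ranging over affine functions, define

$$L(x,y)=\inf_{\ell(x)=y}E\,G(\ell(X)-r(X)),\qquad U(x,y)=\inf_{\ell(x)=-y}E\,G(\ell(X)+r(X)).$$

These are the least probabilities below and above a nonvertical hyperplane through $(x,y)$. A vertical halfspace is a limit of halfspaces of either kind. Therefore

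$$D_r=\min(L,U),\qquad L(x,y)\le\delta(x),\qquad U(x,y)\le\delta(x).$$

Suppose that $r\le0$ and $u\ge0$. Comparing the two infima gives $U(x,u)\le L(x,-u)$. Also $U(x,u)\le U(x,-u)$, since $U$ is nonincreasing in $y$. Consequently

$$D_r(x,u)\le D_r(x,-u), \tag{6}$$

and so

$$B_r(x,0)=-\int_0^\infty\{W_r(x,-u)-W_r(x,u)\}\,\gamma(u)\,du\le0. \tag{7}$$

The next lemma makes (6) quantitative on the scale $\delta(x)$, uniformly in $x$.

**Lemma 2** *Let $-M\le r\le0$. There is $u_0>0$ such that the following hold for all $x\in\Omega^\circ$ and $u\ge u_0$.*

(a) *$D_r(x,-u)=L(x,-u)\le\min\{\delta(x)/2,\ s_0\bar D_r\}$.*

(b) *Suppose that $r\le-\eta<0$ at all points of $\Omega^\circ$ within distance $\rho>0$ of $\mathcal E$. Put $\lambda=\min\{1,\rho/\mathrm{diam}\,\Omega\}$. Then*

$$D_r(x,-u)-D_r(x,u)\ge 2\eta\,g(u+\eta)\,\lambda^d\Lambda^{-1}\,\delta(x).$$

*Proof* (a) Choose a unit vector $e$ with $P(e'(X-x)\ge0)=\delta(x)$. Let $w$ maximize $e'z$ over $z\in\Omega$, and put

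$$\zeta(z)=\frac{e'(z-x)}{e'(w-x)},\qquad C_k=\{z\in\Omega:\zeta(z)\ge1-k\}\quad(k\ge1),\qquad C_0=\emptyset .$$

Then $P(X\in C_1)=\delta(x)$. The homothety with centre $w$ and ratio $1/k$ maps $C_k$ into $C_1$, so $P(X\in C_k)\le\Lambda k^d\delta(x)$. On $C_k\setminus C_{k-1}$ we have $\zeta\le2-k$. Taking $\ell=\zeta-u$ in the definition of $L$ gives

$$L(x,-u)\le\theta(u)\delta(x),\qquad\theta(u)=\Lambda\sum_{k\ge1}k^d\,G(M+2-k-u). \tag{8}$$

By the tail bound on $g$, $\theta(u)$ is finite and decreases to zero as $u\to\infty$. Choose $u_0>M$ with

$$\theta(u_0)\le\min\{2^{-d-3}\Lambda^{-1},\ s_0\bar D_r\}.$$

If $\ell(x)=u\ge u_0$, then $\{\ell(X)\ge u\}$ has probability at least $\delta(x)$, and $G(\ell+r)\ge1/2$ on this event. Thus $U(x,-u)\ge\delta(x)/2$. Together with (8), this proves (a).

(b) By (8), the infimum defining $L(x,-u)$ may be restricted to those $\ell$ with $\ell(x)=-u$ and

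$$E\,G(\ell(X)-r(X))\le2\theta(u)\delta(x). \tag{9}$$

Fix such an $\ell$, and let $A=\{z\in\Omega:\ell(z)\ge-u\}$. Then $P(X\in A)\ge\delta(x)$. Choose an extreme point $v$ at which $\ell$ attains its maximum on $\Omega$. For $0<a\le1$, the set $A_a=v+a(A-v)$ lies in $A$, and

$$P(X\in A_a)\ge a^d\Lambda^{-1}\delta(x). \tag{10}$$

If $\ell(v)>u$, then $\ell>0$ on $A_{1/2}$. By (10), the left side of (9) would then be at least $2^{-d-1}\Lambda^{-1}\delta(x)$, contrary to the choice of $u_0$. Hence $|\ell|\le u$ on $A$.

The set $A_\lambda$ lies within distance $\rho$ of $v$. Almost everywhere on it,

$$G(\ell-r)-G(\ell+r)\ge G(\ell+\eta)-G(\ell-\eta)\ge2\eta\,g(u+\eta).$$

Elsewhere the left side is nonnegative. Taking expectations and using (10), we obtain

$$E\,G(\ell(X)-r(X))\ge U(x,u)+2\eta\,g(u+\eta)\,\lambda^d\Lambda^{-1}\delta(x).$$

Take the infimum over $\ell$, and use part (a) and $U\ge D_r$. $\square$

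*Proof of Theorem 1* By (5) we may assume that $r\le0$, $r\not\equiv0$ and $r(t)=0$. Let $u\ge u_0$, and let $\ell_k(z)=-u+b_k'(z-t)$ be a minimizing sequence for $L(t,-u)$.

If $\|b_k\|\to\infty$ and $b_k/\|b_k\|\to e$ along a subsequence, the probabilities tend to $P(e'(X-t)>0)\ge\delta(t)$. This contradicts Lemma 2(a). So the infimum is attained at some $\ell$.

Since $G$ is strictly increasing and $r<0$ on an open set,

$$D_r(t,u)\le E\,G(\ell(X)+r(X))<E\,G(\ell(X)-r(X))=D_r(t,-u)\le s_0\bar D_r .$$

By (iii), the integrand in (7) is positive for $u\ge u_0$. Hence $B_r(t,0)<0$. $\square$

*Proof of Theorem 2* By (5) it suffices to treat the supremum, with $\ell=0$ and $\sup r=0$. The function $v\mapsto\limsup_{x\to v}r(x)$ is upper semicontinuous, so it attains its maximum on $\bar{\mathcal E}$. Suppose that this maximum is negative.

By compactness, the hypothesis of Lemma 2(b) holds for some $\eta,\rho>0$. Insert that lemma into (7), using (6), Lemma 2(a) and (iii). This gives a constant $c>0$ such that

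$$B_r(x,0)\le-c\,\delta(x)\qquad\text{for all }x\in\Omega^\circ. \tag{11}$$

Next, $W_r(x,y)\le C_1\delta(x)$ for all $y$, because $\omega$ is Lipschitz, $\omega(0)=0$ and $D_r(x,y)\le\delta(x)$. The function $\gamma$ is odd, bounded, and log-concave on $(0,\infty)$, so its total variation $V$ is finite. Therefore

$$|B_r(x,y)-B_r(x,0)|\le C_1\delta(x)\int|\gamma(z-y)-\gamma(z)|\,dz\le C_1V\,\delta(x)\,|y|. \tag{12}$$

Since $r$ is reproduced, $B_r(x,r(x))=0$. The factor $\delta(x)$ cancels between (11) and (12), leaving $|r(x)|\ge c/(C_1V)$ for every $x\in\Omega^\circ$. This contradicts $\sup r=0$. $\square$

For Theorem 3 we need to solve $B_F(x,y)=0$ for $y$. The next lemma is a version of the likelihood ratio argument behind Ibragimov's theorem on unimodal convolutions [14].

**Lemma 3** *For $F\in\mathcal F_M$ and $x\in\Omega^\circ$, the continuous function $B_F(x,\cdot)$ is the product of a positive function and a strictly decreasing function.*

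*Proof* For $u>0$,

$$\frac{\Gamma(u)}{\gamma(u)}=\int_0^\infty\Big(1+\frac vu\Big)\frac{g(u+v)}{g(u)}\,dv .$$

This is strictly decreasing in $u$, because $g$ is log-concave. As $(\log\Gamma)'=-\gamma/\Gamma$ is continuous and odd, $\log\Gamma$ is strictly concave on $\mathbf R$.

Let $W_F(x,\cdot)$ attain its maximum $h$ at $y_0$. By Lemma 1, for $0<\tau<h$ the set $\{y:W_F(x,y)\ge\tau\}$ is an interval $[\alpha_\tau,\beta_\tau]$ with $\alpha_\tau<y_0<\beta_\tau$. Fubini's theorem gives

$$\frac{B_F(x,y)}{\Gamma(y_0-y)}=\int_0^h\left\{\frac{\Gamma(\alpha_\tau-y)}{\Gamma(y_0-y)}-\frac{\Gamma(\beta_\tau-y)}{\Gamma(y_0-y)}\right\}d\tau .$$

By strict log-concavity, the first ratio is strictly decreasing in $y$ and the second is strictly increasing. $\square$

*Proof of Theorem 3* Let $M=\max|\psi|$. Let $\psi^*$ be the infimum of the affine functions lying above $\psi$ on $\Omega$, and $\psi_*$ the supremum of those lying below it. Then

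$$-M\le\psi_*\le\psi\le\psi^*\le M,$$

with $\psi^*$ upper semicontinuous and $\psi_*$ lower semicontinuous.

The two envelopes equal $\psi$ on $\mathcal E$. Indeed, for $v\in\mathcal E$ and $a>0$, the point $(v,\psi(v)+a)$ is outside the compact convex hull of the graph of $\psi$. A strictly separating hyperplane cannot be vertical, so it gives an affine $\ell\ge\psi$ with $\ell(v)<\psi(v)+a$. The argument for $\psi_*$ is the same. It follows that every member of

$$\mathcal C=\{r\in C(\Omega^\circ):\psi_*\le r\le\psi^*\}$$

has limit $\psi(v)$ at each $v\in\mathcal E$. The set $\mathcal C$ is nonempty, convex, and closed under locally uniform convergence.

Let $r\in\mathcal C$ and let $\ell$ be affine. By (5) and (7), $B_r(x,\ell(x))\le0$ if $r\le\ell$, and $B_r(x,\ell(x))\ge0$ if $r\ge\ell$. Taking $\ell=\pm M$ and using Lemma 3, we see that $B_r(x,\cdot)$ has exactly one zero. Call it $Sr(x)$. The same inequalities for general $\ell$ give

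$$\psi_*\le Sr\le\psi^* .$$

Now let $r_k\in\mathcal C$, and suppose that $F_{r_k}\to F\in\mathcal F_M$ weakly. Let $x_k\to x\in\Omega^\circ$. By Lemma 1 and dominated convergence, each limit point of the bounded sequence $Sr_k(x_k)$ is a zero of $B_F(x,\cdot)$. By Lemma 3 this zero is unique, and we denote it by $S_F(x)$. Thus $Sr_k(x_k)\to S_F(x)$ whenever $x_k\to x$. This implies that $S_F$ is continuous and that $Sr_k\to S_F$ locally uniformly.

Three facts follow. Taking $r_k\equiv r$ shows that $Sr$ is continuous, so $S$ maps $\mathcal C$ into itself. If $r_k\to r$ locally uniformly, then $F_{r_k}\to F_r$, so $S$ is continuous. Since $\mathcal F_M$ is weakly compact, $S\mathcal C$ is relatively compact.

The Schauder–Tychonoff theorem [15] states that a continuous self-map of a nonempty closed convex subset of a Fréchet space has a fixed point if its range is relatively compact. Hence $Sr=r$ for some $r\in\mathcal C$. This means $B_r(x,r(x))=0$ on $\Omega^\circ$, so $r$ is reproduced. $\square$

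*Proof of Theorem 4* Let $\Omega$ be a simplex, and let $r$ be reproduced with limits at the $d+1$ vertices. Let $\ell$ be the affine function interpolating those limits. Theorem 2 gives $\sup(r-\ell)=\inf(r-\ell)=0$, so $r=\ell$.

If $\Omega$ is not a simplex, it has at least $d+2$ extreme points, and these are affinely dependent. Choose a continuous $\psi$ whose values at them agree with no affine function. The function given by Theorem 3 is then not affine. $\square$

*Proof of Theorem 5* Now $D$ is the projection depth in $F_r$. Let $\mu(b)$ and $\sigma(b)>0$ be the median and mad of $Y-bX$. By the continuity in the direction proved in Lemma 1,

$$O(x,y)=\sup_{b\in\mathbf R}\frac{|y-bx-\mu(b)|}{\sigma(b)}. \tag{13}$$

As $|b|\to\infty$, we have $\sigma(b)\to\infty$, and the ratio in (13) tends to $|x-\mathrm{med}\,X|/\mathrm{mad}\,X$. For fixed $x$, the supremum is therefore attained when $|y|$ is large.

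The function $H(y,b)=E\,G(y+bX-r(X))$ is real analytic, because $G$ is real analytic and $X$ and $r(X)$ are bounded. Also $\partial_yH>0$. The equations

$$H(\mu,b)=\tfrac12,\qquad H(\mu+\sigma,b)-H(\mu-\sigma,b)=\tfrac12$$

and the implicit function theorem show that $\mu$ and $\sigma$ are real analytic. In particular, the set $N$ of minimizers of $\sigma$ is finite.

(a) Suppose that the values of $K$ for which $r$ is reproduced accumulate in $[0,\infty)$. We show that $r$ is affine.

Put $c_1=\max_{x\in\Omega}O(x,0)$, so that $|\mu(b)+bx|\le c_1\sigma(b)$. For $c>c_1$, the set $\{y:O(x,y)\le c\}$ is a nondegenerate interval with endpoints

$$y^+(x,c)=\min_b\{\mu(b)+bx+c\sigma(b)\},\qquad y^-(x,c)=\max_b\{\mu(b)+bx-c\sigma(b)\}.$$

Both extrema are attained. Any minimizer $b^+$ in the first formula satisfies

$$(c-c_1)\,\sigma(b^+)\le(c+c_1)\min\sigma. \tag{14}$$

Fix $x\in\Omega^\circ$, and put $\vartheta(u)=(1-D_r(x,r(x)+u)/\bar D_r)_+^2\in[0,1]$. Since $\int\gamma=0$, formula (2) gives

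$$(1-e^{-K})\,B_r(x,r(x))=\int e^{-K\vartheta(u)}\gamma(u)\,du .$$

The right side is an entire function of $K$ whose zeros accumulate, so it vanishes identically. The image of the signed measure $\gamma(u)\,du$ under $\vartheta$ thus has all moments zero. It is carried by $[0,1]$, so it is the zero measure.

For $c>c_2:=\max\{c_1,1/\bar D_r\}$, the set $\{u:O(x,r(x)+u)\le c\}$ is a sublevel set of $\vartheta$. Integrating $\gamma$ over it gives $\Gamma(y^--r(x))=\Gamma(y^+-r(x))$. Hence

$$y^+(x,c)+y^-(x,c)=2r(x),\qquad x\in\Omega^\circ,\ c>c_2. \tag{15}$$

The function $y^+$ is concave in $(x,c)$, and $y^-$ is convex. So $r$ is locally Lipschitz, and $y^\pm$ are differentiable almost everywhere. By Fubini's theorem, almost every $x$ has the following two properties:

- $x$ lies outside the finite set $-\mu'(N)$;
- both $y^\pm$ are differentiable at $(x,c_k)$ for some sequence $c_k\to\infty$.

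Fix such an $x$, and let $b_k^\pm$ attain the extrema at $(x,c_k)$. The affine function of $(x,c)$ belonging to $b_k^\pm$ touches $y^\pm$ there, so $\nabla y^\pm=(b_k^\pm,\pm\sigma(b_k^\pm))$. Differentiating (15) gives

$$b_k^++b_k^-=2r'(x),\qquad\sigma(b_k^+)=\sigma(b_k^-). \tag{16}$$

By (14), the sequence $b_k^+$ is bounded and all its limit points lie in $N$. No term lies in $N$, since $\sigma'=0$ on $N$, whereas $\mu'(b_k^+)+x+c_k\sigma'(b_k^+)=0$ and $x\notin-\mu'(N)$. The sequence therefore takes infinitely many values. By (16) and analyticity,

$$\sigma(b)=\sigma(2r'(x)-b)\qquad\text{for all }b .$$

Two different centres of symmetry would make $\sigma$ periodic, which is impossible because $\sigma(b)\to\infty$. Thus $r'$ is constant almost everywhere, and $r$ is affine.

(b) In each case we normalize $r$ by (5) and find $x_0\in[-1,1]$ such that $r(x_0)=0$ and

$$\frac{|-u-bx_0-\mu(b)|}{\sigma(b)}<O(x_0,u)\qquad\text{for all }u>0,\ b\in\mathbf R. \tag{17}$$

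This suffices. It gives $O(x_0,-u)\le O(x_0,u)$ for all $u>0$, with strict inequality for large $u$, when the supremum in (13) is attained. For large $u$ both depths are also below $s_0\bar D_r$. Hence $B_r(x_0,r(x_0))<0$ by (iii). The function $x\mapsto B_r(x,r(x))$ is continuous on $[-1,1]$, so it is negative at some interior point.

*Even case.* Normalize so that $r$ is even and $\max r=r(x_0)=0$. The functions $\mu$ and $\sigma$ are even, since $(X,Y)$ and $(-X,Y)$ have the same law. Moreover,

$$H(0,b)=E\,G(bX-r(X))>E\,G(bX)=\tfrac12,$$

so $\mu(b)<0$. For $u>0$ it follows that

$$|-u-bx_0-\mu(b)|\le|u+\mu(b)|+|bx_0|<u-\mu(b)+|bx_0| .$$

The last expression, divided by $\sigma(b)$, is the ratio in (13) for the point $(x_0,u)$ at one of the slopes $\pm b$. This proves (17).

*Odd case.* The function $r(x)/x$ extends continuously to $[0,1]$ and is not constant. Its maximum or its minimum is therefore attained at some $x_0>0$. After subtracting a linear function and possibly changing sign, $r$ is odd, $r\le0$ on $[0,1]$, $r(x_0)=0$ and $r\not\equiv0$. Each $Y-bX$ is symmetric, so $\mu\equiv0$.

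An analytic $g$ satisfying (ii) is strictly decreasing on $[0,\infty)$. Hence $P(|\varepsilon+a|\le s)$ is strictly decreasing in $|a|$ for each $s>0$. For $b>0$ we have $|r(x)-bx|\ge|r(x)+bx|$, with strict inequality wherever $r(x)\ne0$. Therefore

$$\sigma(b)>\sigma(-b)\quad(b>0),\qquad\sigma'(0)\ge0 .$$

For $u>0$ and $b\ne0$ this gives

$$\frac{|u+bx_0|}{\sigma(b)}<\frac{u+|b|x_0}{\sigma(-|b|)}\le O(x_0,u).$$

Finally, $b\mapsto(u+bx_0)/\sigma(-b)$ has positive derivative at $0$, so $u/\sigma(0)<O(x_0,u)$. This proves (17). $\square$
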